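# Catastrophic Overfitting in Single-Head Attention at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softmax attention head can fit noisy labels and still generalize, and existing theory attributes failures of this benign overfitting to a weak signal. We prove that a strong signal can also destroy it, in the model of Magen et al. (2024). First, at high signal-to-noise ratio (SNR), the gradient descent run that overfits benignly after two steps goes on to discard the signal, and its test error rises to chance level. This happens at every step size between the sharp threshold for two-step interpolation and the scale set by the noise tokens. Second, with a sufficiently strong signal, gradient flow also passes from benign to catastrophic overfitting, and we determine when. Third, we find the high-SNR phase diagram of the minimum-norm interpolator for all dimensions $d\gg n$. With $T$ tokens and label noise rate $\eta$, the known threshold $n\,\mathrm{SNR}^2\approx1$ has an upper counterpart at $n\,\mathrm{SNR}^2=(d/n)^{(T-1)/(2\eta)+o(1)}$.

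## 1 Introduction

*Benign overfitting* is the ability of a model to fit noisy training labels exactly without losing test accuracy [BLLT20]. Magen et al. [MSX+24] established it for a single softmax attention head. In their setting each example has one signal token and $T-1$ Gaussian noise tokens in $\mathbb R^d$, and a fraction $\eta$ of the $n$ training labels is flipped.

When the SNR exceeds a large multiple of $1/\sqrt n$, they proved benign overfitting for two steps of gradient descent (GD) and for the minimum-norm interpolator with a sufficiently large margin. They also showed that the max-margin solution generalizes poorly at small SNR. They left open what GD does after its second step.

It is natural to expect that above this threshold further training is harmless and more signal only helps. We show that both expectations are false. Call an interpolator *catastrophic* if its test error is close to $1/2$ [MSA+22], and write $\lambda=n\,\mathrm{SNR}^2$. Our contributions are as follows.

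- In Theorem 3 (Section 3) we follow GD on both the head and the attention weights for all time. We find the sharp step size $\beta_\star$ needed to interpolate in two steps. When $\lambda\to\infty$, every step size above $\beta_\star$ and of order $o(n/d)$ ends in catastrophic overfitting, even if the second iterate is benign.

- In Theorem 6 (Section 3) we show that large steps are not the only cause. For $T=2$ and a strong enough signal, gradient flow overfits benignly until its training margin reaches $(d/n)^{1/(4\eta)+o(1)}$, and then becomes catastrophic.

- In Theorem 8 (Section 4) we determine which pairs of margin and large SNR make the minimum-norm interpolator benign and which make it catastrophic. The result holds for every $T$, every $\eta\in(0,1/2)$ and every $d\gg n$. At a given margin, strengthening the signal can raise the test error from $0$ to $1/2$.

Section 2 describes the setting, and Sections 3 and 4 state the results. Section 5 explains the mechanisms. The appendix contains complete proofs.

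### Related Work

**Benign overfitting in attention.** The closest work is [MSX+24], which assumes $d\ge Cn^2\log n$ and, for its positive results, a small $\eta$. Jiang et al. [JHZ+24] separate benign from harmful overfitting by the SNR in a two-layer Transformer with clean labels, and [ZWLL25] study this question with flipped labels. Sakamoto and Sato [SS25] train the attention with a fixed head. At the times they consider, a strong signal prevents the noisy labels from being fit, and the model generalizes. We know of no earlier result in which a stronger signal destroys the generalization of an interpolating attention model.

**Strong signals in linear models.** Linear classification with label noise and a strong signal is studied in [HVZ25, TCFB25]. The error bound of [HVZ25] stops improving as the signal grows, but it does not deteriorate.

**Optimization in attention.** Max-margin token selection was introduced in [ALZO23] and developed in [VDT24]. Varre et al. [VRF26] show that joint training drives a softmax to a one-hot vector in a single-example model. Large steps can change which solution a network finds [LBD+20]. In linear logistic regression on nondegenerate separable data, however, every constant step size leads to the max-margin direction [WBL23].

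**Techniques.** We use the signal-noise decomposition of [CCBG22], a loss-ratio argument as in [CL21, FCB22], and a comparison with hard attention as in [ALZO23, MSX+24]. Identity (A.2) is a conservation law coming from the shift invariance of the softmax, of the kind studied in [KSG+21].

## 2 Preliminaries

**Notations.** We fix $T\ge2$, $\eta\in(0,1/2)$ and an arbitrarily small $\zeta\in(0,1/4)$. We let $n\to\infty$, and all other parameters may depend on $n$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $T,\eta,\zeta$. All $o(\cdot)$ terms are uniform over time and over examples. "W.h.p." means with probability tending to $1$ over the training set. We write $x_+=\max\{x,0\}$.

### 2.1 Data Generation Setting

**Definition 1 (data distribution [MSX+24]).** Let $\mu_1,\mu_2\in\mathbb R^d$ be orthogonal vectors of norm $\rho$. An example $X=(x^{(1)},\dots,x^{(T)})^\top$ with label $y$ is drawn as follows.

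1. The clean label $\tilde y$ is uniform on $\{\pm1\}$.
2. The signal token $x^{(1)}$ is $\mu_1$ if $\tilde y=1$, and $\mu_2$ otherwise.
3. The noise tokens $x^{(\tau)}=\xi_\tau$, for $2\le\tau\le T$, are independent standard Gaussian vectors in $\{\mu_1,\mu_2\}^\perp$.
4. Independently, $y=-\tilde y$ with probability $\eta$, and $y=\tilde y$ otherwise.

The training set consists of $n$ independent examples $(X_i,y_i)$. Let $\mathcal I_k$ index those with signal token $\mu_k$. It splits into the clean examples $\mathcal C_k$ and the noisy (flipped) examples $\mathcal N_k$. We set
$$\mathrm{SNR}=\rho/\sqrt d,\qquad \lambda=n\rho^2/d,\qquad \alpha=d/n,\qquad m=T-1 .$$

### 2.2 Single-Head Attention Model

With $\mathbb S$ denoting the softmax, the model is
$$f(X;v,p)=v^\top X^\top\mathbb S(Xp),\qquad v,p\in\mathbb R^d .$$
It does not depend on the order of the tokens. We write $f_i=y_if(X_i;v,p)$ for the margin of example $i$, and $s_{i,\tau}=\mathbb S(X_ip)_\tau$ for its attention weights. The training loss and the clean test error are
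$$\mathcal L=\frac1n\sum_i\ell(f_i),\quad \ell(z)=\log(1+e^{-z}),\qquad \operatorname{err}(v,p)=\mathbb P\big(\operatorname{sign}f(X;v,p)\ne\tilde y\big).$$
The model *interpolates* if $f_i>0$ for all $i$. The overfitting is *benign* if $\operatorname{err}=o(1)$, and *catastrophic* if $\operatorname{err}=1/2+o(1)$.

## 3 Catastrophic Overfitting with Gradient Descent

We run $(v_{t+1},p_{t+1})=(v_t,p_t)-\beta\nabla\mathcal L(v_t,p_t)$ from $v_0=p_0=0$.

**Assumption 2 (GD).**

1. Dimension: $d/(n^2\log n)\to\infty$.
2. Signal strength: $\lambda\to\infty$, at any rate.
3. Step size: $\beta=o(n/d)$.

Item 1 makes the noise tokens nearly orthogonal. Item 2 puts the SNR above the threshold of [MSX+24]. Item 3 says that one step changes the score of a noise token only slightly. The critical step size is
$$\beta_\star=\frac1{\rho^2}\sqrt{\frac{8T^3\log\lambda}{(T-1)\,\eta\,(1-2\eta)}}\ \asymp\ \frac nd\cdot\frac{\sqrt{\log\lambda}}{\lambda}.$$

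**Theorem 3.** *Under Assumption 2, with $\beta\ge(1+\zeta)\beta_\star$, the following hold w.h.p.*

- *GD interpolates at every $t\ge2$. As $t\to\infty$, we have $\mathcal L\to0$ and $s_{i,1}\to0$ for every example, clean or noisy.*
- *The overfitting is eventually catastrophic:*
$$\limsup_{t\to\infty}\big|\operatorname{err}(v_t,p_t)-\tfrac12\big|\le e^{-cd/n}.$$
- *If in addition $\eta<1/4$, $\beta\le2\beta_\star$ and $\lambda\le\alpha^{1/16}$, the second iterate is benign: $\operatorname{err}(v_2,p_2)\le3Te^{-\sqrt\alpha/2}$.*

*If instead $\beta\le(1-\zeta)\beta_\star$ and $\eta<1/4$, then w.h.p. the second iterate misclassifies every noisy example.*

So for $\eta<1/4$, outside a narrow window around $\beta_\star$, every step size allowed by Assumption 2 that interpolates in two steps has a catastrophic limit.

**Remark 4.** The step sizes in the proof of the two-step theorem of [MSX+24] satisfy
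$$(\beta/\beta_\star)^2\in[1,\,1.02^2]\cdot(1-2\eta)/0.998 .$$
Theorem 3 covers all of them when $\eta<0.001$, and the largest of them when $\eta<0.02$. At high SNR, the benign overfitting found there is therefore transient.

We next remove the step size by considering gradient flow, $(\dot v,\dot p)=-\frac nd\nabla\mathcal L$, started at zero. The factor $n/d$ only fixes the unit of time.

**Assumption 5 (gradient flow).** $T=2$, $d\ge n^{2+\zeta}$, and $d^{\zeta}\le\lambda\le d^{1/\zeta}$.

**Theorem 6.** *Under Assumption 5, w.h.p. the following hold for all $t$ with $\log^2d\le\log t\le\lambda^{1/2-\zeta}$.*

- *Gradient flow interpolates, with $\min_if_i=(1+o(1))\log t$.*
- *If $\log t\le\alpha^{1/(4\eta)-\zeta}$, then $\operatorname{err}(v_t,p_t)=o(1)$.*
- *If $\log t\ge\alpha^{1/(4\eta)+\zeta}$, then $\operatorname{err}(v_t,p_t)=1/2+o(1)$.*

Since $\zeta$ is arbitrary, both phases occur in a single run whenever $\lambda$ is polynomial in $d$ and exceeds $\alpha^{1/(2\eta)}$ by a polynomial factor.

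## 4 Catastrophic Overfitting of the Minimum-Norm Solution

We now consider the minimum-norm rule of [MSX+24]:
$$(v_\gamma,p_\gamma)\in\operatorname*{argmin}_{v,p}\ \|v\|^2+\|p\|^2\quad\text{subject to}\quad \min_if_i\ge\gamma . \tag{4.1}$$

**Assumption 7 (minimum norm).** $\alpha\to\infty$, $\lambda\to\infty$ and $\gamma\to\infty$, at arbitrary relative rates.

The outcome is decided by one quantity:
$$\Gamma=\sqrt{\frac dn}\;\gamma^{-2\eta/(T-1)}\,\max\Big\{1,\frac{\gamma^2}{\lambda}\Big\}^{1-\eta}.$$

**Theorem 8.** *Under Assumption 7, w.h.p. Problem (4.1) has a solution, and every solution satisfies the following.*

- *If $\Gamma\ge(\alpha\gamma)^{\zeta}$, then $\operatorname{err}(v_\gamma,p_\gamma)=o(1)$.*
- *If $\Gamma\le(\alpha\gamma)^{-\zeta}$, then $\operatorname{err}(v_\gamma,p_\gamma)=1/2+o(1)$.*

The quantity $\Gamma$ is nonincreasing in the SNR. As a function of $\gamma$, it decreases as a power up to $\gamma=\sqrt\lambda$, where it equals $\sqrt\alpha\,\lambda^{-\eta/m}$. It then increases as a power, because $1-\eta-\eta/m>0$. Applying the theorem with a smaller $\zeta$ gives the following.

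**Corollary 9 (upper SNR threshold).** *Under Assumption 7, w.h.p.:*

- *If $\lambda\le\alpha^{(T-1)/(2\eta)-\zeta}$, the solution of (4.1) is benign, however $\gamma\to\infty$ is chosen.*
- *If $\lambda\ge\alpha^{(T-1)/(2\eta)+\zeta}$, the solution with $\gamma=\sqrt\lambda$ is catastrophic.*

The signal token need not be longer than the noise tokens. Take $T=2$, $\eta=1/4$, $d=n^{5/4}$ and $\gamma=\sqrt n$. With $\mathrm{SNR}=n^{-1/4}$ we get $\Gamma=n^{1/4}$, and the error tends to $0$. With $\mathrm{SNR}=1$ we get $\Gamma=n^{-1/8}$, and the error tends to $1/2$.

**Remark 10.** Magen et al. prove benign overfitting for all $\gamma$ above an unspecified $\gamma_0$. Theorem 8 is consistent with this. For $\lambda\to\infty$, it extends their conclusion to all $d\gg n$ and $\eta<1/2$. It also shows that, above the threshold of Corollary 9, $\gamma_0$ must grow polynomially with $\lambda$.

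## 5 Proof ideas

### 5.1 Proof ideas for Theorem 3

After one step, only the noisy examples have non-negligible loss. In the second step they lower the logit of the signal token to about $-D$, where $D=(\beta/\beta_\star)^2\log\lambda$.

The number $\lambda e^{-D}$ then has two meanings. It is the size of the signal's contribution to a training margin relative to the noise's contribution, so it must be small for interpolation. It is also the speed of signal learning relative to noise memorization. Interpolating at step two therefore lets the noise scores overtake the signal score. From then on, the clean examples also push attention away from the signal.

The difficulty is to control this for infinite time, since the noise tokens within an example compete and their small correlations accumulate. We never identify which token wins. We show instead that a token's coefficient in $p$ can grow only while it is close to the largest one, which stops attention from drifting back to the signal.

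### 5.2 Proof ideas for Theorems 6 and 8

Here the clean training examples do use the signal, but fresh examples cannot. Take $T=2$, and call the signal logit minus the noise logit the *gap*. When $\lambda$ is large, shift invariance of the softmax forces the noise logits of the training set to average to nearly zero. A fresh noise token also has a logit near zero. Hence *the gap of a test example is approximately the average gap of the training examples*.

At margin $\gamma$, the signal contributes about $\gamma$ to the output on a clean example. On a noisy example its contribution has the wrong sign, and is suppressed to about $1/\gamma$.

If $\lambda\gg\gamma^2$, a large signal score is cheap, and the model pairs it with little attention on the signal. Each contribution is then proportional to the exponential of the gap. So a test example receives the geometric mean
$$\gamma^{1-\eta}\,(1/\gamma)^{\eta}=\gamma^{1-2\eta}.$$
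Its noise token contributes about $\gamma/\sqrt\alpha$, which dominates once $\gamma^{2\eta}\gg\sqrt\alpha$.

If $\lambda\ll\gamma^2$, a large signal score is expensive, and clean examples must attend almost entirely to the signal. Their large gaps raise the average, which produces the last factor in $\Gamma$.

## 6 Conclusion

With label noise, a large SNR does not by itself make overfitting benign in single-head attention. The outcome also depends on the step size and on the margin, and a stronger signal can make it worse.

Several questions remain. We have not determined the limit of GD for $0<\beta<\beta_\star$. Our gradient flow result is restricted to two tokens, and its catastrophic phase requires $\mathrm{SNR}\gg1$ and exponentially long times. Theorem 8 suggests that the flow recovers once $\log t$ is sufficiently far beyond $\sqrt\lambda$, but we have not proved this.

## A Appendix

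### A.1 Notations and Supplementary Lemmas

Let $\chi_i=1$ for clean examples and $\chi_i=-1$ for noisy ones. Define the *scores* $u_{i,\tau}=y_iv^\top x_i^{(\tau)}$ and the *logits* $q_{i,\tau}=p^\top x_i^{(\tau)}$, so that $f_i=\sum_\tau s_{i,\tau}u_{i,\tau}$. For $i\in\mathcal I_k$ we have $u_{i,1}=\chi_ia_k$ and $q_{i,1}=b_k$, where
$$a_1=v^\top\mu_1,\qquad a_2=-v^\top\mu_2,\qquad b_k=p^\top\mu_k .$$

All parameters considered below lie in the span of the training tokens. Write their components orthogonal to $\mu_1,\mu_2$ as
$$v_\xi=\frac1d\sum_{i,\,\tau\ge2}\theta_{i,\tau}\,y_i\xi_{i,\tau},\qquad p_\xi=\frac1d\sum_{i,\,\tau\ge2}\psi_{i,\tau}\,\xi_{i,\tau}.$$
Let $G$ and $H$ be the Gram matrices of the vectors $\xi_{i,\tau}/\sqrt d$ and $y_i\xi_{i,\tau}/\sqrt d$. The vectors of noise scores and noise logits are $u=H\theta$ and $q=G\psi$.

Put $w_{i,\tau}=s_{i,\tau}(u_{i,\tau}-f_i)$, so that $\sum_{\tau=1}^Tw_{i,\tau}=0$. We have $\nabla_vf_i=y_i\sum_\tau s_{i,\tau}x_i^{(\tau)}$ and $\nabla_pf_i=\sum_\tau w_{i,\tau}x_i^{(\tau)}$. Hence adding $\frac1d\sum_i\nu_i\nabla f_i$ to $(v,p)$ changes the coordinates by
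$$\Delta\theta_{i,\tau}=\nu_is_{i,\tau},\quad \Delta\psi_{i,\tau}=\nu_iw_{i,\tau},\quad \Delta a_k=\frac\lambda n\sum_{i\in\mathcal I_k}\chi_i\nu_is_{i,1},\quad \Delta b_k=\frac\lambda n\sum_{i\in\mathcal I_k}\nu_iw_{i,1}. \tag{A.1}$$
Let $g_i=-\ell'(f_i)=1/(1+e^{f_i})$. A GD step is (A.1) with $\nu_i=\beta\alpha g_i$, and the velocity of gradient flow is (A.1) with $\nu_i=g_i$. Every point obtained from zero by such changes satisfies
$$b_k=-\frac\lambda n\sum_{i\in\mathcal I_k}S_i,\qquad\text{where } S_i=\sum_{\tau\ge2}\psi_{i,\tau}. \tag{A.2}$$

**Lemma 11 (good training set).** *If $\alpha\to\infty$, then w.h.p.:*

1. *$|\mathcal N_k|=(\eta+o(1))n/2$ and $|\mathcal C_k|=(1-\eta+o(1))n/2$.*
2. *$\|G-I\|=\|H-I\|=o(1)$.*
3. *All entries of $G-I$ and $H-I$ are at most $\varepsilon/(nm)$ in absolute value, where $\varepsilon=Cn\sqrt{\log n/d}$.*

*Proof.* Item 1 is the law of large numbers. For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [DS01, Theorem II.13]. Take $N=d-2$. Item 2 follows by applying this to all noise tokens with $x=\sqrt n$. Item 3 follows by applying it to each pair with $x=3\sqrt{\log n}$ and taking a union bound. ∎

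We work on this event from now on. In particular $\|u-\theta\|_\infty\le\varepsilon\|\theta\|_\infty$ and $\|q-\psi\|_\infty\le\varepsilon\|\psi\|_\infty$. Set
$$A_k=a_ke^{b_k},\qquad V=\|v_\xi\|\asymp\|\theta\|/\sqrt d,\qquad P=\|p_\xi\|\asymp\|\psi\|/\sqrt d .$$

**Lemma 12 (test error).** *Let $V,R,\delta>0$.*

1. *If $\min_kA_k>mRVe^{RP}$, then $\operatorname{err}\le3me^{-R^2/2}$.*
2. *If $\max_k|A_k|\le\delta Ve^{-RP}$, then $|\operatorname{err}-1/2|\le e^{-R^2/2}+3\sqrt\delta$.*

*Proof.* On a test example with signal $\mu_k$, the sign of $\tilde yf$ is that of $A_k+\tilde yW$, where $W=\sum_{\tau\ge2}e^{p^\top\xi_\tau}v^\top\xi_\tau$. Outside an event of probability $3me^{-R^2/2}$, we have $|v^\top\xi_\tau|\le RV$ and $p^\top\xi_\tau\le RP$ for all $\tau$. This gives item 1.

For item 2 we may assume $\delta\le1/4$. Since $W$ is independent of $\tilde y$,
$$|\operatorname{err}-1/2|\le\mathbb P\big(|W|\le\delta Ve^{-RP}\big).$$
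Let $Z=v^\top\xi_2/V$, and condition on all other Gaussian coordinates. Then $\partial_ZW=V(1+rZ)e^{p^\top\xi_2}$ with $r=p^\top v_\xi/V$, so $W$ has at most two monotone pieces. The set of $Z$ where both $|W|\le\delta Ve^{-RP}$ and $|\partial_ZW|\ge\sqrt\delta\,Ve^{-RP}$ therefore has length at most $4\sqrt\delta$. Its probability is at most $2\sqrt\delta$.

If the derivative bound fails, then $p^\top\xi_2<-RP$ or $|1+rZ|<\sqrt\delta$. The first event has probability at most $e^{-R^2/2}$. The Gaussian density at $z$ is at most $1/(4|z|)$, so the second has probability at most $\frac14\log\frac{1+\sqrt\delta}{1-\sqrt\delta}\le\sqrt\delta$. ∎

### A.2 Proof of Theorem 3

Here $\varepsilon=o(1)$. Put $h=\beta\alpha=o(1)$, $\kappa=\beta\rho^2=h\lambda$, and
$$D=(\beta/\beta_\star)^2\log\lambda=\frac{(T-1)\eta(1-2\eta)}{8T^3}\,\kappa^2 .$$

**The first two iterations.** At $t=1$, (A.1) gives $p=0$, $\theta_{i,\tau}=h/(2T)$ and $a_k=(1-2\eta+o(1))\kappa/(4T)$. The noise scores are $O(h)=o(a_k)$. Hence
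$$f_i=(1+o(1))\frac{\chi_ia_k}{T},\qquad w_{i,1}=(1+o(1))\frac{(T-1)\chi_ia_k}{T^2},\qquad w_{i,\tau}=O(\kappa).$$
Clean examples increase $a_k$ and $b_k$ in the second step, and $g_i\le1$ for the noisy ones. So at $t=2$,
$$a_k\ge(1-4\eta-o(1))\frac{\kappa}{4T},\quad b_k\ge-(1+o(1))D,\quad \theta_{i,\tau}\in\Big[\frac h{2T},\frac{3h}{2T}\Big],\quad \psi_{i,\tau}=O(D/\lambda). \tag{A.3}$$

Suppose $\beta\le(1-\zeta)\beta_\star$ and $\eta<1/4$. Then $s_{i,1}\ge c\lambda^{-1+\zeta}$, so each noisy margin is at most $-c\kappa\lambda^{-1+\zeta}+O(\kappa/\lambda)<0$. This proves the last assertion.

From now on let $\beta\ge(1+\zeta)\beta_\star$. Then $\kappa\to\infty$, so at $t=1$ we have $g_i=o(1)$ for clean examples and $g_i=1-o(1)$ for noisy ones. The first two bounds in (A.3) are therefore equalities.

Under the extra conditions of the third bullet, $D\le4\log\lambda$. At $t=2$ this gives $A_k/V\ge c\sqrt\alpha\,\lambda^{-3-o(1)}\ge\alpha^{5/16-o(1)}$ and $P=o(\alpha^{-1/2})$. Lemma 12 with $R=\alpha^{1/4}$ proves that bullet.

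**The induction.** Let $\omega=\zeta/8$ and $K=64T^3$. For $t\ge2$ define
$$F_t=1+h\sum_{r=2}^{t-1}\max_ig_i(r),\qquad M_t=e^D+F_t^2 .$$
The lower bound on $\beta$ gives $\lambda\le M_t^{1-4\omega}$. We claim that for all $t\ge2$, all $i$ and all $\tau\ge2$:

- **(I1)** $\max_jg_j\le Kg_i$.
- **(I2)** $u_{i,\tau}-f_i\le T$.
- **(I3)** $f_i>(F_t-1)/(2TK)$.
- **(I4)** $s_{i,1}\le M_t^{-1+\omega}$.

At $t=2$ we have $s_{i,1}=e^{-(1+o(1))D}$, so $s_{i,1}|a_k|=o(h)$. Also $u_{i,\tau}\in[h/(3T),h]$. All four claims follow.

Assume the claims at times $2,\dots,t$, and let $\Delta$ denote a one-step increment.

**Step 1: one-step estimates.** At each of these times, (I1) and (I3) give $\Delta F\le Khg_i$ and $\Delta F\le he^{-c(F-1)}$. By (I4), $|\Delta a_k|\le M^{-3\omega}\Delta F$. Summing,
$$|a_k|\le\kappa+o(F)\qquad\text{and}\qquad|a_k|\le\kappa+O(F^{1-6\omega}). \tag{A.4}$$
Since $0\le\theta_{i,\tau}\le F$, the noise scores and the margins are $O(F)$. Thus $|w_{i,1}|\le Cs_{i,1}(\kappa+F)$. As $\kappa=O(\sqrt D)$, it follows that
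$$\lambda\max_iw_{i,1}^2\le CM^{-2\omega}=o(1),\qquad |\Delta b_k|\le CM^{-3\omega}(\kappa+F)\Delta F=o(1). \tag{A.5}$$

By (I2) and $\sum_\tau w_{i,\tau}=0$, we have $\sum_\tau|w_{i,\tau}|\le2T+1$. So for $\tau\ge2$, Lemma 11 and (I1) give
$$\Delta u_{i,\tau}=hg_i(s_{i,\tau}+o(1)),\qquad \Delta q_{i,\tau}=hg_i(w_{i,\tau}+o(1)).$$
Let $Z_i=\sum_\tau s_{i,\tau}e^{\Delta q_{i,\tau}}=1+o(1)$. We have exactly
$$\Delta f_i=Z_i^{-1}\sum_{\tau=1}^T\Big[s_{i,\tau}e^{\Delta q_{i,\tau}}\Delta u_{i,\tau}+w_{i,\tau}\big(e^{\Delta q_{i,\tau}}-1\big)\Big].$$
The term $\tau=1$ is $o(\Delta F)$, by (A.5) and $|\Delta b_k|\le\lambda\max_j|w_{j,1}|\,\Delta F$. Hence
$$\Delta f_i=hg_i(Q_i+o(1)),\qquad Q_i=\sum_{\tau\ge2}\big(s_{i,\tau}^2+w_{i,\tau}^2\big)\in[1/T,\,7T^2]. \tag{A.6}$$

**Step 2: (I1)–(I3) at time $t+1$.** By (A.6), $\Delta f_i\ge\Delta F/(2TK)$, which gives (I3).

Since margins are positive, $-\Delta\log g_i$ lies between $hg_i/(4T)$ and $8T^2hg_i$. A ratio $g_i/g_j\ge K/2$ therefore cannot increase, and any ratio changes by a factor $1+o(1)$. This gives (I1).

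For $x=u_{i,\tau}-f_i$, (A.6) gives
$$\Delta x\le hg_i\big(s_{i,\tau}-s_{i,\tau}^2x^2-1/T+o(1)\big). \tag{A.7}$$
As $s-s^2x^2\le1/(4x^2)$, this is negative when $x\ge T/2$. Since $\Delta x=o(1)$ in any case, (I2) follows.

**Step 3: the logits grow logarithmically.** Let $t_*$ be the first time with $F\ge8TK\kappa$. Before $t_*$, the bounds in Step 1 show that $b_k$ and $S_i$ move by a total of $O(e^{-3\omega D}\kappa^2)=o(1)$. At times $t_*\le r\le t$, (I3) and (A.4) give $f_i-|a_k|\ge cF_r$, and hence
$$\Delta b_k\le0,\qquad \Delta S_i=-hg_iw_{i,1}\ge c\,s_{i,1}F_r\,\Delta F_r . \tag{A.8}$$
So $b_k\le-(1-o(1))D$ and $S_i\ge-o(D)$ up to time $t+1$.

Let $\Psi$ be the maximum of $\|\psi\|_\infty$ up to time $t+1$, and write $M=M_{t+1}$ in the rest of the induction. The largest noise logit of example $i$ is at least $S_i/m-\varepsilon\Psi$. Therefore, at all times $2\le r\le t$,
$$\Delta S_i\le Ce^{-S_i/m+\varepsilon\Psi}F_r\Delta F_r,\qquad -\Delta\psi_{i,\tau}\le Ce^{\psi_{i,\tau}+2\varepsilon\Psi+o(D)}F_r\Delta F_r,$$
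and all these increments are $o(1)$.

If a sequence satisfies $x_{r+1}-x_r\le\min\{1,c_re^{-x_r}\}$ with $c_r\ge0$, it never exceeds the level $\max\{x_2,\log\sum_rc_r\}$ by more than $2$. Indeed, it overshoots by at most $1$ when crossing that level, and gains at most $1$ in total while above it.

Apply this to $S_i/m$ and to $-\psi_{i,\tau}$. Both are at most $2\varepsilon\Psi+O(\log M)$. Since $\psi_{i,\tau}=S_i-\sum_{\tau'\ne\tau}\psi_{i,\tau'}$, we get $\Psi\le4m\varepsilon\Psi+O(\log M)$, and so
$$\Psi=O(\log M). \tag{A.9}$$

**Step 4: attention does not return to the signal.** We first show that, at a time $r\in[t_*,t]$, the coefficient $\psi_{i,\tau}$ can increase only if $s_{i,\tau}\ge c$.

By Step 1, $|\Delta\log s_{i,\tau}|\le C\Delta F$ for $\tau\ge2$. Suppose $s_{i,\tau}(r)$ is below a small enough constant. Then it was below $1/(2T)$ throughout the preceding period in which $F$ advanced by $4KT^2$. This period exists because $\kappa\to\infty$. By (A.7), $u_{i,\tau}-f_i$ fell by more than $T$ during it. By (I2), $u_{i,\tau}-f_i$ is then negative at time $r$, so $\Delta\psi_{i,\tau}<0$.

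Consequently, an increasing coefficient lies within $B=2\varepsilon\Psi+C=o(\log M)$ of $\max_\tau\psi_{i,\tau}$. Fix $r\in[t_*,t]$, put $z=\max_\tau\psi_{i,\tau}(r)-mB$, and consider
$$U=\sum_{\tau\ge2}(\psi_{i,\tau}-z)_+=S_i-\sum_{\tau\ge2}\min\{\psi_{i,\tau},z\}.$$
At time $r$ we have $U\ge mB$. Whenever $U\ge mB$, the largest coefficient is at least $z+B$, so no term $\min\{\psi_{i,\tau},z\}$ increases. By (A.8), $U$ then does not decrease.

Thus $\max_\tau\psi_{i,\tau}(t+1)\ge z$. Since $b_k$ does not increase, we conclude that
$$s_{i,1}(t+1)\le M^{o(1)}s_{i,1}(r)\qquad(t_*\le r\le t). \tag{A.10}$$

**Step 5: (I4) at time $t+1$.** If $F_{t+1}^2\le e^D$, Step 3 gives $s_{i,1}\le e^{b_k-S_i/m+\varepsilon\Psi}\le M^{-1+o(1)}$.

Otherwise $F_{t+1}\ge2F_{t_*}$ and $F_{t+1}^2\ge M/2$. Summing (A.8) and using (A.9) and (A.10),
$$O(\log M)\ge S_i(t+1)-S_i(t_*)\ge M^{-o(1)}\,s_{i,1}(t+1)\,F_{t+1}^2 .$$
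Again $s_{i,1}(t+1)\le M^{-1+o(1)}$. The induction is complete.

**The limit.** By (I3), GD interpolates for all $t\ge2$. If $F_t$ were bounded, the margins would be bounded and $\Delta F$ would be bounded below, a contradiction. So $F_t\to\infty$, and (I3) and (I4) give the first bullet.

We have $\sum_\tau\theta_{i,\tau}\ge(F_t-1)/(2K)$, so $V\ge cF_t/\sqrt\alpha$ for large $t$. By (A.9), $P\le C\log M_t/\sqrt\alpha$. Choose $R=c\sqrt\alpha$ so that $e^{RP}\le M_t^\omega$. By (A.4) and $b_k\le0$,
$$\frac{|A_k|e^{RP}}{V}\le\frac{C\sqrt\alpha\,(\kappa+F_t^{1-6\omega})M_t^\omega}{F_t}\longrightarrow0\qquad(t\to\infty).$$
Lemma 12 gives the second bullet. ∎

### A.3 Proof of Theorem 6

Since $T=2$, we drop the index $\tau=2$. Write $s_i=s_{i,1}$ and $\phi_i=-\chi_i\psi_i$, and let $\Theta=\|\theta\|_\infty$ and $\Psi=\|\psi\|_\infty$. The argument applies to each class, so we also drop $k$, and sums run over $\mathcal I_k$. With $\sigma(z)=1/(1+e^{-z})$, define
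$$s=\sigma(b),\qquad B=sa,\qquad B_i=s_ia,\qquad \Phi=a^2/2-b-e^b+1 .$$

Let $\gamma_1=\log^2d$, $t_1=e^{\gamma_1}$ and $\gamma=\max\{\gamma_1,\log t\}$. We consider only times with $\gamma\le\lambda^{1/2-\zeta}$. In this proof, $\lesssim$ and $\approx$ hide factors $\gamma_1^{O(1)}$. Both $\lambda$ and $1/\varepsilon$ exceed a positive power of $d$, so they dominate such factors.

We use a continuity argument with the following hypotheses, for both classes.

- **(H1)** $a\ge\Theta\log d$ and $\Psi\le\log^2\gamma$.
- **(H2)** If $t\le t_1$, then $\Phi\ge-1$.
- **(H3)** If $t\ge t_1$, then $a\ge2\gamma\log d$, and $\theta_i\le\gamma/4$ for all clean $i$.

They hold for small $t$, since $\dot a(0)\asymp\lambda$ and $\dot\theta_i(0)=1/4$. We assume that they hold up to some positive time and show that they hold strictly at that time.

Under (H1), $\varepsilon\Psi=o(1)$ and $|u_i|=o(a)$. So (A.1) and (A.2) read
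$$\begin{gathered}\dot\theta_i=g_i(1-s_i),\qquad \dot\phi_i=s_i(a-\chi_iu_i)\dot\theta_i=(1+o(1))B_i\dot\theta_i,\\ \dot a=\frac\lambda n\sum_i\chi_ig_is_i,\qquad b=\frac\lambda n\sum_i\chi_i\phi_i .\end{gathered} \tag{A.11}$$
In particular, all $\theta_i$ and $\phi_i$ are nondecreasing. Moreover $f_i=u_i+(1+o(1))\chi_iB_i$, and $s_i$ lies between the two values $\sigma(b+\chi_i\phi_i\pm\varepsilon\Psi)$.

**Step 1: bounds valid at all times.** If $B_i\ge1$, then $\dot\theta_i\le2\dot\phi_i$. Otherwise $\dot\theta_i\le e^{-f_i}\le e^{2+\varepsilon\Theta-\theta_i}$. In both cases $\frac d{dt}e^{\theta_i-2\phi_i}\le e^{2+\varepsilon\Theta}$. Integrating gives
$$\Theta\le(1+o(1))\gamma .$$

For clean $i$ and noisy $j$, we have $g_i/g_j\le2e^{4\Theta-B_i/2}$. The ratios $s_i/s_j$ and $(1-s_i)/(1-s_j)$ are at most $e^{4\Psi}$. By (A.11), there is therefore a constant $C_1$ such that
$$B_i\ge C_1(1+\Theta+\Psi)\ \text{ for all } i\in\mathcal C_k\quad\Longrightarrow\quad\dot a<0\ \text{ and }\ \dot b<0. \tag{A.12}$$
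Clean examples have $B_i\ge(1-o(1))B$. Hence $B\le2C_1(1+\Theta+\Psi)=O(\gamma)$ at all times.

Steps 2–5 treat the early phase $t\le t_1$.

**Step 2: clean examples move together.** For $i\in\mathcal C_k$, the pair $z_i=(u_i,q_i)$ satisfies
$$\dot z_i=-\nabla(\ell\circ\hat f)(z_i)+e_i,\qquad \hat f(u,q)=u+\sigma(b-q)(a-u).$$
By Lemma 11 and monotonicity of the coefficients, $\int\|e_i\|\,dt\le\varepsilon(\Theta+\Psi)$.

Take $i,i'\in\mathcal C_k$. On the segment joining $z_i$ and $z_{i'}$, we have $\|\nabla\hat f\|\le1+2Be^{2\Psi}=d^{o(1)}$. As long as $\|z_i-z_{i'}\|\le\sqrt\varepsilon$, the loss derivative and both attention weights therefore vary along the segment by factors $1+o(1)$. Since $\ell$ is convex, the Hessian of $\ell\circ\hat f$ there is at least $-Cs_i(1+a)\dot\theta_i\,I$.

By (H1), $a\ge1$ whenever $\theta_i\ge1$. So (A.11) gives $\int s_i(1+a)\,d\theta_i\le1+4\Psi$. Grönwall's inequality yields
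$$\|z_i-z_{i'}\|\le2\varepsilon(\Theta+\Psi)e^{C(1+\Psi)}=\varepsilon d^{o(1)}<\sqrt\varepsilon .$$
The bound thus persists, and $\phi_i-\phi_{i'}=o(1)$.

By (H2), $e^b\le2+2B^2$, because $a\le2B$ when $b\ge0$. So $A=B(1+e^b)\lesssim1$. For noisy $j$ we have $\frac d{dt}e^{\phi_j}\le2A\dot\theta_j$, so $e^{\phi_j}\lesssim1$. The last identity in (A.11) then bounds the average of the clean $\phi_i$ by $O(\log\gamma_1)$. As these are nearly equal,
$$\Psi=O(\log\gamma_1),\qquad\text{and hence}\qquad 1-s_i\gtrsim1\ \text{ for all } i. \tag{A.13}$$

**Step 3: $\Phi$ increases.** We have $\Theta\le t$ and $\dot\phi_i\le Ce^{2\Psi}(1+\Theta+\Psi)$. So there is a constant $t_0>0$ such that $\Psi=O(t)$ on $[0,t_0]$. On this interval $B_i$, $e^b$ and $f_i$ are $O(1)$, so $\dot\theta_i\ge c$. It follows that throughout the early phase
$$\Theta+\Psi\lesssim\theta_i\qquad\text{for every } i. \tag{A.14}$$

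Differentiating $\Phi$ and using $1+e^b=1/(1-s)$,
$$\dot\Phi=\frac\lambda n\sum_i\frac{g_is_i}{1-s}\Big[\chi_ia(s_i-s)+(1-s_i)u_i\Big].$$
Here $\chi_ia(s_i-s)\ge-2B\varepsilon\Psi$ and $u_i\ge\theta_i-\varepsilon\Theta$. By (A.13) and (A.14), the bracket is at least $(1-s_i)\theta_i/2$. Hence
$$\dot\Phi\ge\frac\lambda{2n}\sum_is_i\theta_i\dot\theta_i\ge0, \tag{A.15}$$
and (H2) is strict.

**Step 4: the signal remains in use.** Let $i\in\mathcal C_k$ and $j\in\mathcal N_k$. Then $s_j\le e^{2\varepsilon\Psi}s_i$ and $1-s_i\le e^{2\varepsilon\Psi}(1-s_j)$. Whenever $u_i\ge u_j$, we have $f_i\ge f_j$, and so $\dot\theta_i\le e^{2\varepsilon\Psi}\dot\theta_j$. Integrating from the last time at which $u_i\le u_j$ shows that $u_i\le u_j+o(1)$ throughout the early phase.

Fix $c_0\in(0,1/4)$ with $e^{-7c_0}(1-\eta)>\eta$. If all clean $B_i$ are at most $c_0$, then $g_i\ge e^{-4c_0}g_j$, and therefore
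$$\dot a\ge c\lambda\max_{j\in\mathcal N_k}g_js_j>0 .$$
If all clean $s_i$ are also at most $c_0$, the same comparison gives $\dot b>0$.

Let $a^*$ be the running maximum of $a$. By Step 2 and the preceding paragraph, $b+\phi_i$ is increasing whenever $e^{b+\phi_i}\le c_0/(2+2a^*)$. It starts at zero, so
$$s_i\ge c/(1+a^*)\qquad(i\in\mathcal C_k). \tag{A.16}$$
In particular $\dot a\ge c\lambda$ until $a$ first reaches $c_0$, which happens before $t_0$. Afterwards $a$ cannot fall below $c_0$. Thus $a\ge c\min\{\lambda t,1\}$.

**Step 5: the signal score becomes large.** While $\Theta\le\lambda^{-1/4}$, the last bound and $\Theta\le t$ give $a\ge c\lambda^{1/4}\Theta$.

By (A.14)–(A.16), $\Phi\gtrsim\lambda\Theta^2/(1+a^*)$. By Step 2 and (A.16),
$$|\Phi-a^2/2|\le\log(1+a^*)+\gamma_1^{O(1)} .$$
Once $\Theta\ge\lambda^{-1/4}$, these give $(1+a^*)^3\gtrsim\sqrt\lambda$. Since $\Phi$ is nondecreasing, they also give $a\ge a^*/2\ge\lambda^{1/7}$.

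Together with (A.13), this makes (H1) strict in the early phase. Once $\Theta\ge\lambda^{-1/4}$, (A.16) gives $B_i\ge c$ for clean $i$. Hence $\theta_i\le\lambda^{-1/4}+C\phi_i=O(\log\gamma_1)$, and (H3) holds strictly at $t_1$.

Steps 6–8 treat the late phase $t\ge t_1$, where $\gamma=\log t$.

**Step 6: the margins.** By (H3), $s=B/a=o(1)$, so $1-s_i\ge e^{-2\Psi}/2$. Together with (A.13), this gives $1-s_i\ge e^{-o(\gamma(t))}$ on all of $[0,t]$. We also have $n=e^{o(\gamma)}$ and $\max_ig_i\ge1-e^{-\mathcal L}\ge\mathcal L/2$. Hence on $[0,t]$,
$$-\dot{\mathcal L}\ge\frac1n\dot\theta^\top H\dot\theta\ge e^{-o(\gamma(t))}\mathcal L^2 .$$
So $n\mathcal L(t)\le e^{o(\gamma)}/t$, and every $f_i$ is at least $(1-o(1))\gamma$.

For noisy $j$ we have $f_j\le u_j$. By Step 1, both $f_j$ and $\theta_j$ are then $(1+o(1))\gamma$, which is the first bullet.

For clean $i$, (H3) forces $B_i\ge\gamma/2$. Then $\dot\theta_i\le\dot\phi_i$, and so $\theta_i=O(\log^2\gamma)<\gamma/4$.

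**Step 7: the exponent $1-2\eta$.** For clean $i$, let $Y_i=\log(Ae^{\phi_i}/\gamma)$. Since $B_i\asymp\min\{a,Ae^{\phi_i}\}$, Step 6 gives $Y_i\ge-C$. If $Y_i$ exceeds a large constant, then $B_i\ge\max\{4\gamma,\,C_1(1+\Theta+\Psi)\}$, and so $\dot\phi_i\le2B_ie^{-f_i}\le t^{-2}$.

It follows that $\phi_i-\phi_{i'}=Y_i-Y_{i'}$ stays $O(1)$ for $i,i'\in\mathcal C_k$. So if one $Y_i$ exceeds a larger constant, all of them are large. Then (A.12) gives $\dot A<0$ and $\dot Y_i\le t^{-2}$. Since $Y_i(t_1)\le O(\log\gamma_1)$, we obtain
$$A\approx\gamma e^{-\phi},$$
where $\phi$ is the average of the $\phi_i$ over $\mathcal C_k$.

For noisy $j$, (A.11) gives $\frac d{dt}e^{\phi_j}=(1+o(1))A\dot\theta_j$. Hence
$$e^{\phi_j}\approx1+\int_{t_1}^t\gamma e^{-\phi}\,d\theta_j . \tag{A.17}$$

Next, $a\le\lambda\max_i\int g_i\,dt\lesssim\lambda\Theta e^{2\Psi}$. So $|b|=|\log A-\log a|=O(\log^2d)=o(\lambda)$. With $\eta_k=|\mathcal N_k|/|\mathcal I_k|$, the last identity in (A.11) becomes
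$$(1-\eta_k)\phi=\frac{\eta_k}{|\mathcal N_k|}\sum_{j\in\mathcal N_k}\phi_j+o(1). \tag{A.18}$$

We have $e^{\phi_j}\gtrsim\gamma^2e^{-\phi}$. This is trivial if $\gamma\le2\gamma_1$, and otherwise follows by restricting (A.17) to $[\sqrt t,t]$. By (A.18), $e^\phi\gtrsim\gamma^{2\eta_k}$ at all late times. Substituting this into (A.17) gives $e^{\phi_j}\lesssim\gamma^{2-2\eta_k}$, and then (A.18) gives $e^\phi\lesssim\gamma^{2\eta_k}$. Therefore
$$e^\phi\approx\gamma^{2\eta_k},\qquad A\approx\gamma^{1-2\eta_k},\qquad\Psi=O(\log\gamma). \tag{A.19}$$

**Step 8: closing the argument.** Let $E=a^2/2-b\asymp a^2$. By (A.1), Step 6 and $\dot\phi_i\le2ag_is_i$,
$$\dot E=\frac\lambda n\sum_ig_is_if_i\ge\frac{c\lambda\gamma\dot\phi}{a},\qquad\text{so}\qquad\frac d{dt}E^{3/2}\ge c\lambda\gamma\dot\phi .$$
In particular $a\ge c\lambda^{1/7}$, which is far larger than $\gamma\log d$ while $\gamma\lesssim1$.

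By (A.19), $\phi$ increases by at least $1$ whenever $\gamma$ is multiplied by a suitable factor $\gamma_1^{O(1)}$. For larger $\gamma$ we therefore have $a^3\gtrsim\lambda\gamma$, and hence $a/\gamma\gtrsim\lambda^{2\zeta/3}$. All hypotheses are thus strict, so they hold on the whole time range.

Finally, $V\asymp\gamma/\sqrt\alpha$ and $P=O(\log\gamma/\sqrt\alpha)$. Since $\eta_k=\eta+o(1)$, $\gamma\le d^{O(1)}$ and $d\le\alpha^2$, (A.19) gives
$$A_k/V=\alpha^{1/2+o(1)}\gamma^{-2\eta}.$$
Lemma 12 with $R=\log\alpha$ proves the remaining two bullets. ∎

### A.4 Proof of Theorem 8

We use only items 1 and 2 of Lemma 11. Put $L=\log\gamma$. Projecting onto the span of the tokens preserves all margins, and on that span
$$J_v:=\alpha\|v\|^2=\frac{a_1^2+a_2^2}\lambda+\frac{u^\top H^{-1}u}n,\qquad J_p:=\alpha\|p\|^2=\frac{b_1^2+b_2^2}\lambda+\frac{q^\top G^{-1}q}n .$$

**Step 1: comparison with hard attention.** Let $v^*$ minimize $J_v$ subject to $\max_{1\le\tau\le T}u_{i,\tau}\ge1$ for all $i$, and let $J^*$ be the minimum. By minimality, $|a_k^*|\le1$. To bound $J^*$, take $a_1=a_2=1$, score $1$ on one noise token of each noisy example, and score $0$ on all other noise tokens. This shows $J^*\le\eta+o(1)$.

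Choose $\tau_i$ with $u^*_{i,\tau_i}\ge1$. Define $p$ by $b_1=b_2=0$ and
$$q_{i,\tau_i}-q_{i,\tau}=\log\big(2T\gamma^2(1+|u^*_{i,\tau}|)\big)\qquad(\tau\ne\tau_i).$$
Then $J_p=O(L^2)$, and all margins of $(v^*,p)$ are at least $1-1/(2\gamma^2)$. So $((\gamma+1/\gamma)v^*,p)$ is feasible for (4.1), with $J_v+J_p\le\gamma^2J^*+O(L^2)$. In particular, a minimizer exists.

A margin is an average of scores, so every feasible point has $J_v\ge\gamma^2J^*$. Every minimizer therefore satisfies
$$J_p=O(L^2),\qquad J_v\le(\eta+o(1))\gamma^2. \tag{A.20}$$

**Step 2: the head.** Suppose $a_k<\gamma$ for some $k$. Then each example of $\mathcal C_k$ needs a noise score of at least $\gamma$. In the other class, the same holds for all clean examples or for all noisy ones. This gives $J_v\ge(1/2-o(1))\gamma^2$, contradicting (A.20).

Hence $a_1,a_2\ge\gamma$, and each noisy example has a noise token with score at least $\gamma$. Call one such token its *winner*, and let $\mathbf e$ be the indicator vector of the winners. By (A.20),
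$$\|u-\gamma\mathbf e\|^2\le\|u\|^2-\gamma^2\|\mathbf e\|^2=o(n\gamma^2).$$
It follows that $\|\theta-\gamma\mathbf e\|^2=o(n\gamma^2)$. Also $\|\psi\|^2=O(nL^2)$ by (A.20). Thus
$$V\asymp\gamma/\sqrt\alpha,\qquad P=O(L/\sqrt\alpha). \tag{A.21}$$

Call example $i$ *typical* if, for all $\tau\ge2$,
$$|u_{i,\tau}-\gamma\mathbf e_{i,\tau}|\le\frac\gamma4,\quad|\theta_{i,\tau}-\gamma\mathbf e_{i,\tau}|\le\frac\gamma4,\quad|q_{i,\tau}-\psi_{i,\tau}|\le\|G-I\|^{1/2}L,\quad|\psi_{i,\tau}|\le L^2 .$$
By Markov's inequality, all but $o(n)$ examples are typical. By Cauchy–Schwarz, the others contribute $o(nL)$ to $\sum_i|S_i|$. A typical clean example has all noise scores below $\gamma$, so $a_k>\gamma$ strictly.

**Step 3: optimality conditions.** The direction $(v,0)$ strictly increases all margins, so the KKT conditions hold at a minimizer. That is, $(v,p)=\frac1d\sum_i\nu_i\nabla f_i$ with $\nu_i\ge0$ and $\nu_i(f_i-\gamma)=0$. Fix a class and drop $k$ from $a_k,b_k$. By (A.1), identity (A.2) holds, and
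$$\theta_{i,\tau}=\nu_is_{i,\tau},\quad\psi_{i,\tau}=\theta_{i,\tau}(u_{i,\tau}-\gamma),\quad S_i=\nu_is_{i,1}(\gamma-\chi_ia),\quad a=\frac\lambda n\sum_{i\in\mathcal I_k}\chi_i\nu_is_{i,1}. \tag{A.22}$$
We will solve for
$$x=b+\log\frac{a+\gamma}\gamma=\log\frac{A_k}\gamma+O(1),\qquad z=\log\frac{a+\gamma}{a-\gamma}>0 .$$

*Typical clean examples.* The constraint $f_i\ge\gamma$ reads
$$\gamma e^{x-z}\ge\sum_{\tau\ge2}e^{q_{i,\tau}}(\gamma-u_{i,\tau}).$$
If $\nu_i=0$, then all $\psi_{i,\tau}$ vanish, and the constraint gives $x-z\ge-o(L)$.

If $\nu_i>0$, the constraint is an equality, so $\max_{\tau\ge2}q_{i,\tau}=x-z+O(1)$. By (A.22), all $\psi_{i,\tau}$ are negative, and $q_{i,\tau}<q_{i,\tau'}-1$ implies $\psi_{i,\tau}>\psi_{i,\tau'}$. As $q_{i,\tau}=\psi_{i,\tau}+o(L)$, all the noise logits are within $o(L)$ of each other. In both cases,
$$S_i=-m(z-x)_++o(L). \tag{A.23}$$

*Typical noisy examples.* Let $\pi$ be the winner, so that $\theta_{i,\pi}\asymp\gamma$. For the other noise tokens $\tau$, (A.22) gives $\psi_{i,\tau}<0$ and
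$$\log(-\psi_{i,\tau})=2L+\psi_{i,\tau}-\psi_{i,\pi}+o(L).$$
The left side is at most $2\log L=o(L)$, and it is nonnegative unless $\psi_{i,\tau}>-1$. Hence $\psi_{i,\tau}=\min\{0,\psi_{i,\pi}-2L\}+o(L)$. Summing over tokens,
$$S_i=\varphi(\psi_{i,\pi}-2L)+o(L),\qquad\text{where }\varphi(r)=2L+r+(m-1)\min\{0,r\}.$$

Likewise, (A.22) gives $S_i>0$ and $\log S_i=2L+x-\psi_{i,\pi}+o(L)$. So $\psi_{i,\pi}-2L\ge x-o(L)$, with equality up to $o(L)$ unless $S_i<1$. Since $\varphi$ is increasing and Lipschitz,
$$S_i=\varphi(x)_++o(L). \tag{A.24}$$

**Step 4: balancing the two groups.** Let
$$\Sigma_{\mathcal C}=-\frac1n\sum_{i\in\mathcal C_k}S_i,\qquad\Sigma_{\mathcal N}=\frac1n\sum_{i\in\mathcal N_k}S_i .$$
By (A.20), both are $O(L)$, and $|b|=O(\sqrt\lambda\,L)$. So (A.2) gives $\Sigma_{\mathcal C}-\Sigma_{\mathcal N}=b/\lambda=o(L)$.

If $x\ge-L/m$, then $\varphi(x)\ge L$. Otherwise $m(z-x)\ge L$. By (A.23) and (A.24), one of the two sums is of order $L$, and hence both are. It follows that $\varphi(x)\asymp z-x\asymp L$, that $|x|=O(L)$, and that
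$$\eta\,\varphi(x)=(1-\eta)\,m\,(z-x)+o(L). \tag{A.25}$$

To find $z$, note that (A.22) gives $a/\lambda=\Sigma_{\mathcal C}/(a-\gamma)-\Sigma_{\mathcal N}/(a+\gamma)$. Equivalently,
$$e^z-1=\frac{a(a+\gamma)-b}{\lambda\Sigma_{\mathcal C}}\asymp\frac{a^2}{\lambda L},$$
where we used $|b|\le|x|+\log(1+a/\gamma)=o(a^2)$.

If $a\le3\gamma$, then $e^z\ge2$ and $e^z\asymp\gamma^2/(\lambda L)$. If $a>3\gamma$, then $e^z<2$ and $\gamma^2=O(\lambda L)$. In both cases
$$z=\big(\log(\gamma^2/\lambda)\big)_++o(L).$$

**Step 5: the test error.** Put
$$x^*=(1-\eta)\big(\log(\gamma^2/\lambda)\big)_+-\frac{2\eta L}m,\qquad\text{so that }\Gamma=\sqrt\alpha\,e^{x^*}.$$
If $x\le0$, (A.25) reads $x=x^*+o(L)$. If $x>0$, it reads $(1-\eta+\eta/m)\,x=x^*+o(L)$. Hence $x\ge x^*-o(L)$ always, and $x=x^*+o(L)$ whenever $x^*\le-\zeta L$.

By (A.21), $A_k/V\asymp\sqrt\alpha\,e^x$. With $R=\log\alpha$, we also have $e^{RP}=\gamma^{o(1)}$.

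- If $\Gamma\ge(\alpha\gamma)^\zeta$, then $A_k/V\ge(\alpha\gamma)^{\zeta/2}$ for both classes. Item 1 of Lemma 12 gives $\operatorname{err}=o(1)$.
- If $\Gamma\le(\alpha\gamma)^{-\zeta}$, then $x^*\le-\zeta L$, so $A_k/V\le(\alpha\gamma)^{-\zeta/2}$ for both classes. Item 2 of Lemma 12 gives $\operatorname{err}=1/2+o(1)$. ∎
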